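# COMPLETE CAUSAL DISCOVERY FROM DIVERSE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Datasets on the same variables often come from domains that share some mechanisms but have different causal graphs. Diverse-FCI learns from such data under latent confounding. It is sound, but it can miss identifiable orientations, and completeness was left open. We ask: *can every identifiable orientation be recovered, and at what cost?* We give a sound and complete algorithm that uses the same tests and assumptions as Diverse-FCI. It allows any number of domains, arbitrary structural changes, and arbitrary latent confounding. It also determines all identifiable ancestral relations between non-adjacent variables. For $n$ variables and $K$ domains, orientation takes time $2^{O(\kappa)}\mathrm{poly}(n,K)$, where $\kappa$ counts the adjacencies near variables on which domains conflict. We have $\kappa=0$ whenever no confounded component contains two variables that are stable between the same two domains. In general, deciding whether a mark is identifiable is coNP-complete, even for two domains that differ in one mechanism. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(\kappa)$.

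## 1 INTRODUCTION

Hospitals, laboratories, and regions often record the same variables under different conditions. Some mechanisms carry over between sources, while others gain causes, lose causes, or reverse direction. Anonymous (2027) formalized causal discovery in this setting. That work characterizes when two tuples of graphs impose the same independences and cross-domain invariances, a relation called inv-Markov equivalence. Its learning target is the *inv-augmented PAG tuple*, which records the edge marks common to an equivalence class. Its Theorem 6.3 shows that Diverse-FCI is sound for this target.

Diverse-FCI does not always reach the target. In an example from Appendix E.4 of that work, the first domain is $A\to X\leftrightarrow Y$, the second contains only $A\to X$, and only the mechanism of $Y$ changes. The first domain reveals an arrowhead at $X$. Stability forces the same arrowhead in the second domain, but Diverse-FCI leaves it unresolved.

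One might hope to close the gap by copying suitable marks between domains. We show that this cannot suffice: an edge can be identifiable even though Diverse-FCI leaves both of its ends unresolved in every domain. The reason is that domains share edges of the underlying causal graphs, whereas tests reveal adjacencies of their ancestral graphs. An adjacency may arise from several inducing paths, and the paths chosen in different domains must be compatible.

We confine these choices to a part of the graphs that can be computed from the test results. Once that part is fixed, a greedy procedure handles the rest.

Our main contributions are:

- We give an algorithm that returns exactly the inv-augmented PAG tuple, with no additional tests. It certifies each remaining circle by two explicit members of the class (Theorem 5.1).
- We bound its orientation time by $24^{\kappa}\mathrm{poly}(n,K)$. This is polynomial for any number of domains unless two jointly stable variables lie in one confounded component (Proposition 4.3).
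- We show that the general problem is coNP-complete, and that the order of the exponent is optimal under the Exponential Time Hypothesis (Theorem 6.1).

## 2 BACKGROUND AND RELATED WORK

**Causal graphs:** We use acyclic directed mixed graphs (ADMGs) and assume no selection bias. A pair of vertices may carry both a directed and a bidirected edge. A *district*, or confounded component, is a connected component of the bidirected edges. A *collider path* is a path whose interior vertices are all colliders, so a single edge qualifies. Two vertices are *linked* if a collider path joins them. Equivalently, both lie in $D\cup\mathrm{Pa}(D)$ for some district $D$. A set is *ancestral* if it contains its ancestors. A set $A\ni a,b$ *splits* $a,b$ if $A\setminus\{a,b\}$ m-separates them.

**Ancestral graphs:** We call two vertices *adjacent* if no set m-separates them. Adjacent vertices need not share an edge of the ADMG. The maximal ancestral graph (MAG) joins the adjacent pairs, and its mark at $a$ on $\{a,b\}$ is a tail exactly when $a\in\mathrm{An}(b)$ (Richardson & Spirtes, 2002). We use the following standard facts about an ADMG $H$.

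- **(F1)** $Z$ m-separates $a,b$ if and only if it separates them in the undirected graph of pairs linked in $H[\mathrm{An}(Z\cup\{a,b\})]$ (Richardson, 2003).
- **(F2)** An ancestral set $A\ni a,b$ splits $a,b$ if and only if they are not linked in $H[A]$. If any set $A$ splits $a,b$ and $u\in\mathrm{An}(A)$, then $A\cup\{u\}$ splits them.
- **(F3)** Vertices $a,b$ are adjacent if and only if they have an *inducing path*, that is, a collider path inside $\mathrm{An}(\{a,b\})$. If $b\notin\mathrm{An}(a)$, every such path has an arrowhead at $b$.
- **(F4)** Two ADMGs with the same adjacent pairs are Markov equivalent if each non-adjacent pair has a separator valid in both.
- **(F5)** Given the adjacent pairs and one separator for each other pair, the FCI rules compute the partial ancestral graph (PAG) in polynomial time. An edge $\{u,w\}$ has no arrowhead at $u$ in the PAG exactly when some equivalent MAG contains $u\to w$ (Zhang, 2008).

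Facts (F2) and (F3) follow from (F1) and acyclicity. Fact (F4) follows from the MAG equivalence criterion, because one separator determines the collider status on an unshielded triple or a discriminating path (Ali et al., 2009).

**Related work:** Existing completeness results for multiple domains assume a common graph. They cover soft interventions with unknown targets (Jaber et al., 2020), an exhaustive procedure for known targets (Zhou & Kocaoglu, 2026), and pairwise comparisons under a shared DAG (Teh, 2026). Mascaro & Castelletti (2023) allow parent sets to change but exclude latent confounding.

For one PAG with prescribed marks, Wang & Zhou (2026) prove that complete orientation is NP-hard. They also give an exact search that is exponential in the number of circles at the constrained vertices. Our constraints instead couple several unknown ADMGs. Like them, we branch on a restricted part of the graph and reduce from hypergraph two-coloring, although the constructions differ. Our greedy step adapts the sink elimination of Dor & Tarsi (1992). Our normal form shares the preference for tails in Zhang's (2008) canonical MAG, and the reduction uses a version of covered edge reversal (Chickering, 1995).

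**Notations:** The observed variables form a set $\mathbf V$ of size $n$, and domains are indexed by $[K]$. The sets $\mathrm{An}(x)$ and $\mathrm{De}(x)$ contain $x$. The symbol $u\,{*\!\!\to}\,w$ stands for $u\to w$ or $u\leftrightarrow w$.

## 3 COMBINING ANCESTRAL INFORMATION ACROSS DOMAINS

We first state the model of Anonymous (2027) in graphical terms. Each pair of domains has a mechanism-shift set $I^{ij}=I^{ji}\subseteq\mathbf V$. The graph $G^i$ of domain $i$ is an ADMG on $\mathbf V$. We always regard it as augmented by nodes $F^{ij}$, $j\ne i$, whose only edges are $F^{ij}\to w$ for $w\in I^{ij}$. The word *variable* is reserved for elements of $\mathbf V$.

For a variable $w$, let $\sim_w$ be the equivalence relation on $[K]$ generated by the pairs $i,j$ with $w\notin I^{ij}$. Domains related by $\sim_w$ use the same mechanism for $w$.

**Definition 3.1 (System).** A tuple $\mathbf G=(G^i)_{i\in[K]}$ is a *system* if:

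- **(S1)** when $i\sim_w j$, the variable $w$ has the same parents in $\mathbf V$ in $G^i$ and $G^j$;
- **(S2)** when $i\sim_u j$ and $i\sim_w j$, the edge $u\leftrightarrow w$ is in both graphs or in neither;
- **(S3)** when $w\notin I^{ij}$, some $W\subseteq\mathbf V\setminus\{w\}$, together with the other F-nodes, m-separates $F^{ij}$ from $w$ in both graphs.

Conditions (S1) and (S2) express that an unchanged mechanism keeps its observed and latent parents. For two domains, they say exactly that the graphs agree after hard intervention on the shift set. Condition (S3) is the common witness that Anonymous (2027, Section 3 and Lemma B.5) requires of a stable variable.

A system imposes two kinds of constraints. An m-separation among variables gives a conditional independence in its domain. A separation of $F^{ij}$ from $Y$ by $W$ and the other F-nodes, holding in both domains, gives $P^i(y\mid w)=P^j(y\mid w)$. Distributions are *inv-faithful* if these are exactly their constraints of the two kinds.

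Systems are *inv-Markov equivalent* if they impose the same constraints. By (S3) and (F4), this holds exactly when their augmented graphs are Markov equivalent in every domain, as in Anonymous (2027, Theorem 4.6 and Proposition 5.2). In particular, their shift sets agree. A *member* is any system equivalent to the true one. The inv-augmented PAG tuple shows a mark when the MAGs of all members agree on it, and a circle otherwise.

Under inv-faithfulness, the skeleton search of Diverse-FCI returns the adjacent pairs of every $G^i$ and a separator for each other pair. Two F-nodes are separated by the empty set. This is the only input we use.

For each $i$, compute the PAG of $G^i$ by (F5), treating F-nodes as ordinary vertices. Let $E^i$ contain the arc $(u,w)$ whenever $w$ is a variable and the PAG has an edge $\{u,w\}$ with no arrowhead at $u$. Write $u\preceq_i w$ if $u=w$ or $E^i$ has a directed path from $u$ to $w$. In rounds, make all the following deletions simultaneously, until none applies.

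**Rule A.** Delete $(u,w)$ from $E^i$ if $u\in\mathbf V$ and $(u,w)\notin E^j$ for some $j\sim_w i$.

**Rule B.** Delete $(y,x)$ from $E^i$ if $x\preceq_i y$ and some $u$ with $x\not\preceq_i u$ is adjacent to $x$ but not to $y$ in domain $i$.

Rule B is an analogue of the first FCI rule. From now on, $\preceq_i$ denotes the final preorder and $\prec_i$ its strict part. A *block* is an equivalence class of variables under $\preceq_i$. Put ${\downarrow_i}S=\{u:u\preceq_i s\text{ for some }s\in S\}$.

**Proposition 3.2.** *In every domain $i$:*

- **(O1)** *Every directed edge $u\to w$ of a member satisfies $u\preceq_i w$.*
- **(O2)** *The set ${\downarrow_i}\{a,b\}$ splits every non-adjacent pair $a,b$.*
- **(O3)** *If $u$ is adjacent to a vertex $x$ of a block $C$ and $x\not\preceq_i u$, then $u$ is adjacent to all of $C$.*
- **(O4)** *A block $C$ is contained in or disjoint from each $I^{ij}$. If $w\in C$ and $j\sim_w i$, then $C$ is a block of domain $j$, and $j\sim_v i$ for all $v\in C$.*

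By (O4), we can treat a block as one object shared by a class of domains. We also obtain a polynomial-time membership test.

**Proposition 3.3.** *Let a tuple of augmented ADMGs have the true shift sets and satisfy (S1) and (S2). Suppose its directed edges respect the preorders $\preceq_i$. It is a member if and only if, in every domain $i$:*

- **(N)** *no non-adjacent pair $a,b$ has a collider path inside ${\downarrow_i}\{a,b\}$;*
- **(P)** *every adjacent pair has an inducing path.*

Here and below, adjacency refers to the true system. A path forbidden by (N) is a *violation*.

## 4 A NORMAL FORM FOR THE INV-MARKOV EQUIVALENCE CLASS

A stable variable keeps its parents, but its MAG neighborhood may still change between domains. We now locate these changes.

**Definition 4.1 (Critical variables).** A variable $w$ is *discordant* in domain $i$ if it is adjacent there to a variable $u$ such that either:

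- (a) $u\preceq_i w$, and in some domain $j\sim_w i$ the pair is non-adjacent or $u\not\preceq_j w$; or
- (b) $u,w$ are incomparable, and they are non-adjacent or comparable in some domain $j$ with $j\sim_u i$ and $j\sim_w i$.

A block and its variables are *critical* if the block contains a variable that is discordant in one of the block's domains.

**Definition 4.2 (Pair types and the parameter).** In domain $i$, an adjacent pair of variables is:

1. *flexible* if it can be written as $u\preceq_i w$ with $w$ non-critical;
2. *rigid* if its ends are incomparable and at least one is non-critical;
3. *critical* otherwise.

A flexible pair is *internal* if it lies in one block, and *crossing* otherwise. Let $Q^i$ consist of the ends of critical pairs and all variables connected to them by chains of rigid pairs in domain $i$. A variable $w$ is *pinned* in domain $i$ if $w\in Q^j$ for some $j\sim_w i$. Finally,
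$$\kappa=\sum_{i=1}^K\#\{\text{adjacent pairs of variables in domain }i\text{ with a pinned end}\}.$$

The definitions and (O4) give a sharing property that we use throughout. A flexible pair $u\preceq_i w$ is flexible, of the same kind and with $u\preceq_j w$, in every $j\sim_w i$. A rigid pair remains rigid in every domain that shares both of its ends. Whether $w$ is critical or pinned depends only on the $\sim_w$-class of the domain.

The parameter $\kappa$ is computable in polynomial time. Structural differences alone do not increase it.

**Proposition 4.3.**

1. *Suppose no district of any $G^i$ contains distinct $u,w$ with $i\sim_u j$ and $i\sim_w j$ for some $j\neq i$. Then $\kappa=0$. Also, $\kappa=0$ if $K=2$ and $G^1=G^2$.*
2. *Suppose $c$ variables meet a bidirected edge in some domain, and each domain's MAG on $\mathbf V$ has degree at most $\Delta$. Then $\kappa\le 3K^2c\Delta^3$.*

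Part 1 covers all tuples of DAGs and the example in Section 1. It also allows unrestricted confounding among variables whose mechanisms are specific to one domain. These conditions concern only the true system. The other members may have arbitrary confounding.

A *guess* $\sigma$ specifies, in each domain, the edges on every critical pair and a direction for every internal flexible pair with a pinned end. A critical pair has three options for a directed edge and two for a bidirected edge, so there are at most $6^\kappa$ guesses.

An *ordering* $<$ gives each block a linear order. Write $u<_i w$ if $u\prec_i w$, or if $u$ precedes $w$ in a common block. In that case $u$ is the *lower* end of the pair and $w$ is its *upper* end.

**Definition 4.4 (Candidate).** Fix a domain $h$, a set $T\subseteq\mathbf V$, and an ordering in which $T$ comes first within each block of domain $h$. A flexible pair $u<_i w$ is *cut* if
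$$i\sim_w h,\qquad w\in T,\qquad u\notin T.$$
The *candidate* $\Gamma(\sigma,T,<)$ has exactly these edges: the F-edges, the guessed edges on critical pairs, a bidirected edge on each rigid or cut pair, and $u\to w$ on each uncut flexible pair $u<_i w$.

Cut pairs are always crossing, since $T$ comes first. Call $T$ *closed* in a graph if it contains every variable that is a parent of one of its elements.

**Proposition 4.5 (Normal form).** *Let $\mathbf G'$ be a member and let $T'$ be closed in $G'^h$. Some candidate $\Gamma'=\Gamma(\sigma,T',<')$ is a member, contains all directed edges of $\mathbf G'$, and has $T'$ closed in domain $h$. Its directed edges respect $<'$. Moreover, every critical pair has an inducing path in $\Gamma'$ such that:*

1. *all interior vertices are pinned;*
2. *the lower end of any flexible pair used by the path is an endpoint of the path.*

## 5 COMPLETE LEARNING FROM DIVERSE DATA

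Even for a fixed guess, there are exponentially many sets $T$ and orderings. We find suitable ones greedily.

The *base graphs* of $\sigma$ contain the F-edges, all guessed edges, a bidirected edge on each rigid pair, and $u\to w$ on each crossing flexible pair $u\prec_i w$. Let $L$ be a subset of a block and let $z\in L$. The *test graphs* for $(z,L,T)$ are obtained from the base graphs by adding:

- $y\to z$ for every flexible pair $\{y,z\}$ with $y\in L$, in all domains of the block;
- $z\leftrightarrow w$ for every flexible pair $z\prec_h w$ of domain $h$ with $w\in T$, in all domains $j\sim_w h$.

We call $z$ *removable for $(L,T)$* if these graphs satisfy (N) and no guessed directed edge leads from $z$ into $L$ in a domain of the block.

---

**Algorithm 1** Complete Diverse-FCI

**Input:** Distributions $(P^i)_{i\in[K]}$.

**Phase I.** Run the skeleton search of Diverse-FCI.

**Phase II.** Compute the preorders, pair types, and pinned variables.

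**Phase III.** For every domain $h$, variable $x$, guess $\sigma$, and set $S$ of variables pinned in $h$, run Algorithm 2 with $T_0=S\cup\{x\}$. Let $\mathcal R$ be the list of returned candidates that satisfy the hypotheses and both conditions of Proposition 3.3.

**Output:** The list $\mathcal R$ and the marks common to the MAGs of its elements, with circles elsewhere.

---

**Algorithm 2** Constructing a Candidate

**Input:** $h,\sigma,T_0$. Initialize $T\leftarrow\emptyset$.

Process the blocks of domain $h$, each after all blocks above it, and then all other blocks. For each block $C$, set $L\leftarrow C$ and do the following.

1. If $C$ is a block of domain $h$, repeatedly delete a vertex of $L\setminus T_0$ that is removable for $(L,T)$. When there is none, set $T\leftarrow T\cup L$.
2. Repeatedly delete a vertex of $L$ that is removable for $(L,\emptyset)$. Abandon the run if this does not empty $L$.
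3. Order $C$ in reverse order of deletion.

**Output:** $\Gamma(\sigma,T,<)$.

---

**Theorem 5.1.** *Let the distributions be inv-faithful to a system. Every element of $\mathcal R$ is a member. For every member $\mathbf G'$, domain $h$, and variable $x$, some $\Gamma\in\mathcal R$ satisfies*
$$\mathrm{An}_{\Gamma^h}(x)\subseteq \mathrm{An}_{G'^h}(x),\qquad \mathrm{De}_{\Gamma^h}(x)\supseteq \mathrm{De}_{G'^h}(x).\tag{1}$$
*Consequently, Algorithm 1 is sound and complete: it returns the inv-augmented PAG tuple. For any variables $x,y$ and any domain, $\mathcal R$ also determines whether $x$ is an ancestor of $y$ in all, some, or no members. After Phase I, the algorithm makes no tests and runs in time $24^{\kappa}\mathrm{poly}(n,K)$.*

Orientation is therefore polynomial in both $n$ and $K$ under Proposition 4.3(1). For fixed $K$ and $\Delta$, it remains polynomial with $O(\log n)$ confounded variables in arbitrary positions.

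## 6 THE COST OF COMPLETENESS

The next result shows that the search over guesses cannot be avoided in general. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $N$ variables and $M$ clauses has no $2^{o(N+M)}$-time algorithm (Impagliazzo et al., 2001).

**Theorem 6.1.** *Given a system and its separators, deciding whether a specified arrowhead is invariant in its class is coNP-complete. The same holds for a specified tail. Both statements hold for $K=2$ and $|I^{12}|=1$. Under ETH, the inv-augmented PAG tuple cannot be computed in time $2^{o(\kappa)}\mathrm{poly}(n)$, even in this case.*

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time set of additional rules makes Diverse-FCI complete. The construction also yields an identifiable edge that Diverse-FCI leaves as $\circ\!-\!\circ$ in both domains.

## 7 CONCLUSION

The tests used by Diverse-FCI suffice to compute every invariant mark and ancestral relation of the inv-Markov equivalence class. Orientation is polynomial under arbitrary structural heterogeneity when no district contains jointly stable variables. In general, its cost is single-exponential in $\kappa$, which is optimal under ETH.

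Our guarantees assume exact tests and concern the independences and invariances that define the class. The time bound excludes the skeleton search, which is unchanged from Diverse-FCI. Finite-sample behavior and richer distributional constraints remain to be studied.

## A PROOFS

### A.1 Proof for Proposition 3.2

We show by induction over the rounds that $E^i$ contains every directed edge of every member in domain $i$. This holds initially by (F5).

While it holds, (O2) holds for the current preorder. Indeed, $\mathrm{An}_{G^i}(\{a,b\})$ splits a non-adjacent pair $a,b$ and is contained in ${\downarrow_i}\{a,b\}$. We can enlarge the first set to the second by repeatedly adding a vertex $u$ with an arc $(u,w)\in E^i$ into the current set. By (F5), some MAG equivalent to $G^i$ contains $u\to w$. Applying (F2) in that MAG shows that the enlarged set still splits $a,b$. Since ${\downarrow_i}\{a,b\}$ is ancestral in every member, each member satisfies (N) for the current preorder.

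Rule A preserves the induction claim by (S1). Suppose Rule B deletes $(y,x)$ and some member contains $y\to x$. In that member $x\notin\mathrm{An}(u)$, so an inducing path from $u$ has an arrowhead at $x$. Hence both $u$ and $y$ lie in $D\cup\mathrm{Pa}(D)$, where $D$ is the district of $x$ within ${\downarrow_i}\{u,x\}={\downarrow_i}\{u,y\}$. This contradicts (N). We have proved (O1) and (O2).

For (O3), take $y\in C$ and a directed $E^i$-path from $y$ to $x$. The path lies in $C$. Since Rule B no longer applies, adjacency to $u$ propagates backward along it.

The node $F^{ij}$ is adjacent exactly to $I^{ij}$, and no variable lies below it. Thus (O3) gives the first assertion of (O4). Suppose $C\cap I^{ij}=\emptyset$. Since Rule A no longer applies, the arcs inside $C$ belong to $E^j$, so $C$ lies in a block $C'$ of domain $j$. By the first assertion, $C'$ is also disjoint from $I^{ij}$. Symmetry gives $C'=C$. Iterating along a chain that defines $\sim_w$ finishes the proof. ∎

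### A.2 Proof for Proposition 3.3

Each ${\downarrow_i}\{a,b\}$ is ancestral in the given tuple. By (F2), condition (N) says that this set splits the non-adjacent pair $a,b$, as it does in the true system by (O2). By (F3), condition (P) says that adjacent pairs remain inseparable. Both conditions are therefore necessary, and together they imply Markov equivalence by (F4). Condition (S3) consists of m-separation statements, so it is inherited from the true system. ∎

### A.3 Proof for Proposition 4.3

Let $w$ be discordant in domain $i$, with partner $u$. We work in the true system.

In case (b) of Definition 4.1, (F3) gives a bidirected path between $u$ and $w$. These variables lie in one district, and another domain shares both.

In case (a), the pair carries no directed edge. Such an edge would persist in every $j\sim_w i$ and give $u\preceq_j w$ there. For $u\to w$ this follows from (S1) and (O1). For $w\to u$, the two variables lie in one block and we also use (O4).

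Put $x=w$ if $w\notin\mathrm{An}(u)$, and $x=u$ otherwise. Then $x$ is in the block of $w$, and an inducing path between $u$ and $w$ has an arrowhead at $x$. Its edge at $x$ must be $v\leftrightarrow x$, with $v\preceq_i x$. Discordance implies that $w\notin I^{ik}$ for some $k\ne i$. Then $x\notin I^{ik}$ by (O4). Also $v\notin I^{ik}$, since otherwise $F^{ik}\to v\leftrightarrow x$ is a violation.

*Part 1.* Both cases contradict the district hypothesis, so there are no critical pairs and $\kappa=0$. If $K=2$ and $G^1=G^2$, every round preserves $E^1=E^2$, so again no variable is discordant.

*Part 2.* The argument above shows that each critical block $C$ contains one of the $c$ confounded variables. We claim that $|C|\le\Delta$. Work in a domain where $w\in C$ is discordant with partner $u$. If some variable $v$ is adjacent to an $x\in C$ with $x\not\preceq_i v$, the claim follows from (O3). Otherwise $u\in C$, and no variable outside $C$ lies below $C$. An inducing path between $u$ and $w$ then lies in $C$, as do the directed paths from its interior to its endpoints. All these paths persist in every domain of the block, contradicting discordance.

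Each domain thus has at most $c\Delta$ critical variables and at most $c\Delta(\Delta+1)$ ends of critical pairs. Ends of rigid pairs are confounded by (F3). Hence $|Q^i|\le c(\Delta^2+\Delta+1)$, and
$$\kappa\le K\cdot Kc(\Delta^2+\Delta+1)\cdot\Delta\le 3K^2c\Delta^3.\qquad∎$$

### A.4 Proof for Proposition 4.5

We begin with two lemmas about an arbitrary member.

**Lemma A.1.** *Each of the following operations preserves (N) and (P) in domain $i$:*

1. *adding $u\to w$, where $u,w$ are adjacent, $u\preceq_i w$, and $w\notin\mathrm{An}(u)$;*
2. *adding $u\leftrightarrow w$, where a bidirected path joins $u,w$ inside ${\downarrow_i}\{u,w\}$.*

*Proof.* Adding edges preserves inducing paths. For (N), consider a set ${\downarrow_i}S$ containing both ends. In the first case, it contains an inducing path from $u$ into $w$. So $u$ already belongs to $D\cup\mathrm{Pa}(D)$ for the district $D$ of $w$ in this set. In the second case, $u$ and $w$ are already in one district. Neither operation changes the linked pairs. ∎

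**Lemma A.2.** *Let $w$ be non-critical in domain $i$, and let a bidirected path ending at $w$ lie in ${\downarrow_i}w$. For every $j\sim_w i$, the path is present in domain $j$ and lies in ${\downarrow_j}w$. Moreover, $j\sim_v i$ for each of its vertices $v$.*

*Proof.* It suffices to treat one step, with $w\notin I^{ij}$. Each vertex $v\ne w$ of the path is adjacent to $w$ by (N). Since $w$ is not discordant, $v\preceq_j w$. Also $v\notin I^{ij}$, since otherwise $F^{ij}\to v\leftrightarrow\cdots\leftrightarrow w$ is a violation. The path persists by (S2). ∎

We now prove the proposition. Order each block topologically for $\mathbf G'$, putting $T'$ first in the blocks of domain $h$. This is possible by (S1), (O4), and closedness of $T'$. Call the ordering $<'$.

Consider the members that contain $\mathbf G'$, have directed edges respecting $<'$, and keep $T'$ closed in domain $h$. Let $\widehat{\mathbf G}$ be maximal among them under edge inclusion. Each addition below is made in all domains that share the edge, so it preserves (S1) and (S2). By Lemma A.1, Proposition 3.3, and maximality, the added edges must already be present.

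**(i) Each uncut flexible pair $u<'_i w$ carries $u\to w$.** Apply Lemma A.1(1) in every $j\sim_w i$. The set $T'$ stays closed because the pair is uncut.

**(ii) Each rigid pair carries a bidirected edge.** In every domain sharing both ends, the pair is adjacent and incomparable. Its inducing paths are bidirected, so Lemma A.1(2) applies.

**(iii) Each cut pair $u<'_i w$ carries $u\leftrightarrow w$ and no directed edge.** The pair is also cut in domain $h$. There, $u\notin\mathrm{An}(w)$ by closedness and $w\notin\mathrm{An}(u)$ by the ordering. So there is no directed edge in domain $h$, and hence none in domain $i$. An inducing path in domain $h$ is bidirected and lies in ${\downarrow_h}w$. Apply Lemma A.2 and then Lemma A.1(2) in every $j\sim_w h$.

**(iv) Let $u<'_i w$ be flexible, and suppose $v\,{*\!\!\to}\,u\leftrightarrow w$ for a variable $v\ne w$. Then there is an edge $v\,{*\!\!\to}\,w$, which can be chosen bidirected if $v\leftrightarrow u$.** By (N), $v$ and $w$ are adjacent. If $v\to u$, then $v<'_i w$ is flexible, and (i) or (iii) applies. If $v\leftrightarrow u$, consider any domain $j$ sharing $v$ and $w$ with $i$. By Lemma A.2, it also shares $u$, and $u\preceq_j w$. So $v\leftrightarrow u\leftrightarrow w$ is present there, and Lemma A.1(2) applies.

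For each critical pair $a,b$ of domain $i$, choose a shortest inducing path in $\widehat G^i$. Suppose it uses a flexible pair whose lower end $u$ is interior. Then it contains $v\,{*\!\!\to}\,u\leftrightarrow w$ as in (iv), which gives a shorter inducing path. This proves property 2.

Let the interior vertices be $v_1,\dots,v_m$ with $m\ge1$. If both end pairs were flexible, then $a<'_i v_1$ and $b<'_i v_m$. Each interior vertex is an ancestor of an endpoint, so
$$a<'_i v_1<'_i b<'_i v_m<'_i a,$$
which is impossible. Thus every interior vertex is connected to $a$ or $b$ through critical and rigid pairs. It lies in $Q^i$, which proves property 1.

Finally, delete the bidirected edges on all uncut flexible pairs. This preserves (S1), (S2), (N), and all ancestral relations. By (i) and property 2, each chosen path survives with a deleted end edge replaced by the corresponding directed edge. Every other adjacent pair still carries an edge, so (P) holds. By (i)–(iii), the resulting member is a candidate. ∎

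### A.5 Proof for Theorem 5.1

Every element of $\mathcal R$ is a member by Proposition 3.3.

Fix $\mathbf G',h,x$, and put $T'=\mathrm{An}_{G'^h}(x)\cap\mathbf V$. Take $\Gamma'$ and $<'$ from Proposition 4.5. Consider the run in which $\sigma$ is read from $\Gamma'$ and $T_0$ consists of $x$ and the elements of $T'$ pinned in $h$. We show that it returns a member satisfying (1).

**Step 1: The run finishes with $T_0\subseteq T\subseteq T'$.**

Assume that $T\subseteq T'$ so far. At any point in the current block, let $z$ be the $<'$-last vertex of $L$. No guessed directed edge leads from $z$ into $L$.

If $L\not\subseteq T'$ during line 1, then $z\notin T'$, so $z\notin T_0$. Every edge of its test graphs is then an edge of $\Gamma'$, or a directed edge on a pair that is bidirected in $\Gamma'$. A violation in a test graph would give one in $\Gamma'$, so $z$ is removable. Hence line 1 stops only when $L\subseteq T'$. The same comparison shows that line 2 empties $L$. Vertices of $T_0$ are never deleted in line 1, so they enter $T$.

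Let $\Gamma=\Gamma(\sigma,T,<)$ be the output. The sets $T$ and $T'$ agree on the variables pinned in $h$. By construction, $T$ comes first in each block of domain $h$, and all guessed directed edges respect $<$. Thus $\Gamma$ is acyclic and contains every guessed edge. The set $T$ is closed in $\Gamma^h$: for flexible pairs this follows from the definition of a cut, and critical pairs have pinned ends.

Condition (S1) holds because a critical variable has the same parents as in $\Gamma'$, while the parents of a non-critical variable are assigned uniformly over its class of domains. For (S2), take two domains that share both ends of a pair. Either the pair is flexible in both and receives the same edge, or it keeps its edges from $\Gamma'$ in both.

We also record that
$$u<_i w\text{ is cut in }\Gamma\quad\Longrightarrow\quad i\sim_u h.\tag{2}$$
Indeed, $u\prec_h w$, so $u$ was deleted in line 1 after $w$ had entered $T$. Its test graphs contained $u\leftrightarrow w$ in every $j\sim_w h$. For such $j$, if $w\notin I^{jk}$ then $u\notin I^{jk}$, since otherwise $F^{jk}\to u\leftrightarrow w$ is a violation. Following a chain from $h$ to $i$ gives (2). In particular, $u$ is pinned in $i$ exactly when it is pinned in $h$.

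**Step 2: $\Gamma$ satisfies (N).**

Suppose otherwise, and let $p=\langle a,v_1,\dots,v_m,b\rangle$ be a shortest violation in some domain $i$. Edges join only adjacent pairs, so $m\ge1$. We drop the subscript $i$ from the orders. Call an interior vertex *loose* if it is unpinned and is the lower end of a cut edge of $p$.

*Claim 1. If $u$ is loose, then, after possibly reversing $p$, we have $u=v_m$, the pair $\{u,b\}$ is cut, and $v_1,\dots,v_{m-1},b\in T$.*

Consider the subpaths that contain $u$ and have an end $w\ne u$ above all their other vertices in $<$. The cut edge at $u$ is one of them. Choose a longest one, $q$, and orient $p$ so that $w$ is the end nearer to $b$. By minimality of $p$, the vertices $u,w$ are adjacent. Since $u$ is unpinned, this pair is flexible, so $w$ is non-critical.

If $q$ starts at $a$, put $v=a$, so that $v<w$. Otherwise let $v$ be the vertex preceding $q$. Then $v$ and $w$ are incomparable, since either comparison would extend $q$.

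In both cases, the subpath from $v$ to $w$ has $u$ in its interior, and its whole interior lies below $w$. If $v,w$ were adjacent, $\Gamma^i$ would contain $a\,{*\!\!\to}\,w$ in the first case and the rigid edge $v\leftrightarrow w$ in the second. Either edge shortens $p$. So this subpath is itself a violation and equals $p$. Hence $w=b$, and every $v_k$ is below $b$.

The flexible pair $v_m<b$ has an arrowhead at $v_m$, so it is cut. This gives $b\in T$ and $i\sim_b h$. For $k<m$, minimality makes $v_k$ adjacent to $b$. If $v_k\notin T$, that pair is cut and $v_k\leftrightarrow b$ shortens $p$. Thus $v_k\in T$. Since $u\notin T$, we have $u=v_m$.

*Claim 2. Every internal flexible pair used by $p$ has a pinned end.*

An edge on such a pair is directed, so it is an end edge, say $a\to v_1$. Suppose $v_1$ is unpinned. Let $v_2$ be the next vertex, with $v_2=b$ if $m=1$.

First suppose $v_1\not\preceq v_2$. By (O3), $a$ is adjacent to $v_2$. Hence $v_2\neq b$, and the edge is $v_1\leftrightarrow v_2$. Its pair is rigid, or is cut with upper end $v_1$. The pair $\{a,v_2\}$ has the same type, since $a$ and $v_1$ lie in one block and, in the cut case, $a<v_1\in T$ implies $a\in T$. Thus $a\leftrightarrow v_2$ shortens $p$.

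Now suppose $v_1\preceq v_2$. This pair is flexible. If it is internal, its edge is $v_1\leftarrow v_2$, so $v_2=b$. If it is crossing, it is cut and $v_1$ is loose. By Claim 1, a cut edge of $p$ joins $v_1$ to an endpoint, so again $v_2=b$. In either case, both edges of $p$ were in the test graph of domain $i$ when $v_1$ was deleted from its block. In the cut case this uses (2). This contradicts removability and proves the claim.

By Claim 2, every edge of $p$ is a base edge or a cut edge. We distinguish two cases.

If there is a loose vertex $u$, Claim 1 shows that every cut edge of $p$ has lower end $u$ or $a$. Those with lower end $u$ were present in the test that deleted $u$ from its block of domain $h$. One with lower end $a$ can be replaced by the base edge $a\to v_1$. That test therefore contained a violation, a contradiction.

If there is no loose vertex, consider a cut edge of $p$ with an interior lower end. That end is pinned and outside $T$, hence outside $T'$ by (2). The upper end is in $T\subseteq T'$. So the pair is also cut in $\Gamma'$. Every other crossing flexible pair on $p$ has $a$ or $b$ as its lower end, and has an arrowhead at its upper end in $\Gamma'$. All remaining edges of $p$ belong to $\Gamma'$. Thus $p$ gives a violation in $\Gamma'$, again a contradiction.

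**Step 3: If $z$ is pinned in domain $i$, or $(z,i)=(x,h)$, then $\mathrm{De}_{\Gamma^i}(z)\supseteq\mathrm{De}_{\Gamma'^i}(z)$.**

Take a shortest directed path $z=q_0\to\cdots\to q_\ell$ to a given descendant in $\Gamma'^i$. Suppose $q_k\to q_{k+1}$ is its first edge missing from $\Gamma^i$. This pair is flexible, and there are two possibilities.

- It is internal and reversed in $\Gamma$. Then its direction was not guessed, so $q_k$ is unpinned.
- It is cut in $\Gamma$ but not in $\Gamma'$. Then $q_k\in T'\setminus T$, so $q_k$ is unpinned by (2).

Hence $k\ge1$ if $z$ is pinned. If $(z,i)=(x,h)$, then $q_1\notin T'$, because every element of $T'$ is an ancestor of $x$ in the acyclic graph $\Gamma'^h$. Since $x\in T$ and $q_1\notin T$, the first edge is neither reversed nor cut. Again $k\ge1$.

The graph $\Gamma^i$ has a collider at $q_k$ between $q_{k-1}$ and $q_{k+1}$, and $q_k\preceq_i q_{k+1}$. By Step 2, $q_{k-1}$ and $q_{k+1}$ are adjacent. Their pair is flexible. It must be cut in $\Gamma'$, since otherwise it would shorten the directed path. Thus
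$$i\sim_{q_{k+1}}h,\qquad q_{k+1}\in T',\qquad q_{k-1}\notin T'.$$
We also have $i\sim_{q_k}h$, by (O4) in the first possibility and by (2) in the second. By (S1), the path $q_{k-1}\to q_k\to q_{k+1}$ is present in $\Gamma'^h$. This contradicts closedness of $T'$.

**Step 4: $\Gamma$ satisfies (P).**

Only critical pairs need checking. For such a pair, take the inducing path from Proposition 4.5. Its edges on critical and rigid pairs are unchanged in $\Gamma$. Any flexible pair on it has a pinned endpoint of the path as its lower end. If the pair is internal, its direction is unchanged. If it is crossing, it keeps the arrowhead at its upper end. So the path is still a collider path. Its interior vertices are pinned, and by Step 3 they remain ancestors of the endpoints.

**Conclusion.** By Proposition 3.3, $\Gamma\in\mathcal R$. Since $x\in T\subseteq T'$ and $T$ is closed in $\Gamma^h$, the first inclusion in (1) holds. Step 3 gives the second.

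If some member has $x\in\mathrm{An}(y)$ in domain $h$, apply (1) at $x$. If some member has $x\notin\mathrm{An}(y)$, apply (1) at $y$. In each case an element of $\mathcal R$ has the same relation. So $\mathcal R$ realizes exactly the ancestral relations and non-relations that occur in the class, and hence exactly its MAG marks.

A variable pinned in $h$ belongs to some $Q^j$, so it is an end of a pair counted by $\kappa$. There are at most $2\kappa$ such variables. Phase III therefore makes at most $Kn\,6^\kappa4^\kappa$ runs. Each run and each verification is polynomial, because (N) and (P) require only ancestors and districts of induced subgraphs. Phase II is also polynomial. ∎

### A.6 Proof for Theorem 6.1

A member with the opposite mark certifies non-invariance, and Proposition 3.3 checks it in polynomial time. Both problems are therefore in coNP.

**Construction.** Given a 3-CNF formula, let $U$ consist of its literals, their negations, and an extra element $f$. Let $P$ contain the set $\{\xi,\neg\xi\}$ for each Boolean variable $\xi$, and the set $C\cup\{f\}$ for each clause $C$. The formula is satisfiable if and only if $U$ has a two-coloring in which no $p\in P$ is monochromatic. The correspondence declares a literal true when its color differs from that of $f$.

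Take the variables $U\cup P\cup\{y,z,r,s,t_0,t_1,w_0,w_1\}$, with $I^{12}=\{s\}$ and $F=F^{12}$. For disjoint $X_0,X_1\subseteq U\cup\{z\}$, define $\mathbf G(X_0,X_1)$ as follows. Both domains contain, for $b\in\{0,1\}$:

- $z\to y$, and $p\to v$ for $p\in P$ and $v\in p\cup\{y,z\}$;
- $v\to t_b$ for $v\in U\cup\{z\}$;
- $v\leftrightarrow r$ for $v\in U\cup\{y,z,w_0,w_1\}$;
- $t_b\leftrightarrow w_b$ and $F\to s\to w_b$;
- the *color edges* $v\leftrightarrow w_b$ for $v\in X_b$.

Domain 1 also contains $t_0\to s$ and $t_1\to s$. Domain 2 instead contains $r\to s$.

Conditions (S1) and (S2) are immediate. For (S3), the empty set separates $F$ from each variable outside $\{s,w_0,w_1\}$, and $\mathbf V\setminus\{w_b\}$ separates $F$ from $w_b$. The true system is $\mathbf G=\mathbf G(U,\{z\})$. We query the edge $z\to y$ in domain 1.

**Equivalent colorings.** Call $(X_0,X_1)$ *good* if every $p\in P$ has a child in each $X_b$. The true choice is good. We claim that all good choices give equivalent systems.

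The ancestral sets $A$ do not depend on the choice, so by (F1) it suffices to compare linked pairs within each of them. If $A$ contains neither $w_b$, it contains no color edge. If $r\in A$, color edges do not change its districts. In domain 2, these cases are exhaustive.

In domain 1, suppose $r\notin A$ and $A$ contains some $w_b$. For each such $w_b$, its district together with the parents of that district is
$$\{w_b,t_b,s,z\}\cup U\cup P,\tag{3}$$
by goodness. All other districts are singletons. Those in $U\cup\{z\}$ contribute only pairs inside (3), and the others do not depend on the choice. This proves the claim.

**A satisfiable formula makes both marks vary.** A proper coloring of $U$ gives a good choice with no color edge at $z$. Apart from the edge between them, $y$ and $z$ then have the same parents $P$ and the same single bidirected neighbor $r$. We show that reversing $z\to y$ preserves m-separation in either domain.

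Fix the set $S$ of vertices in a separation statement. Its ancestor sets before and after reversal agree outside $\{y,z\}$, and either both meet $\{y,z\}$ or neither does. If neither does, the induced graphs coincide.

Otherwise, enlarge both ancestor sets to contain $y$ and $z$. An added vertex lies outside $S$ and has no children in the enlarged set, so the vertices linked to it form a clique. It creates no link among the old vertices, since the other member of $\{y,z\}$ is already present. Thus adding it does not affect the separation in (F1). On the enlarged set, both orientations give the same linked pairs.

Reversing the edge in both domains therefore yields a member containing $y\to z$. Neither mark is invariant.

**If either mark varies, the formula is satisfiable.** In either case, some member $\mathbf G'$ has $z\notin\mathrm{An}(y)$ in domain 1.

Let $A$ contain all vertices except $r$. It is ancestral in $G^1$ and splits $w_0,w_1$, whereas $A\cup\{r\}$ does not split them. By (F2), $A$ is also ancestral in $G'^1$, and the two induced graphs on $A$ have the same linked pairs.

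Let $D_b$ be the district of $w_b$ in $G'^1[A]$. By (3), $w_b$ is not linked to $w_{1-b}$, $y$, or $F$. Hence $D_0\cap D_1=\emptyset$ and $y,s\notin D_b$. An inducing path from $y$ to $z$ lies in $A$ and has an arrowhead at $z$. So $z\in D_b$ would link $y$ to $w_b$, and we conclude that $z\notin D_b$.

Fix $p\in P$ and $b\in\{0,1\}$. The vertices $p,w_b$ are adjacent in domain 1, through an inducing path $p\to v\leftrightarrow w_b$ of the true graph. The descendants of $F$ are exactly the vertices m-connected to it given the empty set, so they are the same in every member. They include $w_b$ and exclude $p$. Hence $w_b\notin\mathrm{An}_{G'^1}(p)$.

An inducing path from $p$ to $w_b$ in $G'^1$ therefore has an arrowhead at $w_b$, and its second vertex $v$ lies in $D_b$. Both $p$ and $v$ are stable, so their edge is also present in domain 2.

In $G^2$, no arrowhead meets $p$, so by (F3) every vertex adjacent to $p$ is a descendant of $p$. Its proper descendants are $p\cup\{y,z,t_0,t_1\}$. It is not adjacent to $t_0$ or $t_1$, since there is no direct edge and their ancestors span no bidirected edge. Thus $v\in p\cup\{y,z\}$. As $y,z\notin D_b$, we obtain $v\in p\cap D_b$.

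Every $p$ meets both of the disjoint sets $D_0$ and $D_1$. Coloring $U$ by membership in $D_0$ is therefore proper, and the formula is satisfiable.

**Size.** Each queried mark is invariant exactly when the formula is unsatisfiable. The system and its separators can be computed in polynomial time, which proves coNP-hardness.

In both domains, $U\cup P$ is ancestral and spans no bidirected edge. Its only adjacent pairs are thus the pairs $\{p,u\}$ with $u\in p$. There are eight other variables, so a formula with $N$ variables and $M$ clauses gives $\kappa=O(N+M)$. An orientation algorithm running in time $2^{o(\kappa)}\mathrm{poly}(n)$ would contradict ETH. ∎

**Remark A.3.** Diverse-FCI leaves $z\circ\!-\!\circ y$ in both domains of every instance above. In domain 2 alone, deleting the color edges preserves the linked pairs of all ancestral sets. In domain 1 alone, the same holds if they are replaced by all edges $p\to w_b$. In each resulting graph, $z\to y$ can be reversed as in the proof. Sound rules applied to one domain at a time therefore resolve neither end. For an unsatisfiable formula, however, every member has $z\to y$ in its domain-1 MAG, and Algorithm 1 returns that edge.
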